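# A short proof of a corrected principal subspace theorem

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- The generalized principal subspace theorem of Tarpey and Loperfido is false as stated.
- Its conclusion has a short proof for line approximations that determine a half-space, including self-consistent points and orthogonal projections.
- Within the original model, the unrestricted statement holds only for normal distributions.

**AMS subject classifications:** primary 62H30; secondary 62H25, 62E10

**Keywords:** Half-space; Location mixtures; Principal points; Self-consistency; Spherical distribution

**ABSTRACT**

Let $X$ be the sum of a spherical random vector and an independent centered shift along a fixed line. Tarpey and Loperfido stated that, under smoothness conditions, a nonzero self-consistent approximation of $X$ supported on a line must be parallel or orthogonal to the shift. We give an explicit counterexample. We then give a short proof of the conclusion under one added hypothesis: the approximation reveals whether $X$ lies in some half-space of probability strictly between zero and one, with boundary perpendicular to the support line. Self-consistent points and orthogonal projections meet this hypothesis automatically. The proof needs only first moments, uses no densities, and allows shifts in a subspace of any dimension. Finally we show that, in the original model in dimension at least two, the added hypothesis can be dropped exactly when both summands are normal.

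## 1. Introduction

A multivariate distribution is often replaced by something simpler, such as a few cluster centers or a line. It is natural to ask that each value of the replacement be the average of the observations it stands for. This requirement is called self-consistency [5,10]. Principal subspace theorems describe where a self-consistent approximation can be located, and this paper concerns approximations located on a line.

We need three definitions. Throughout, $X$ is an integrable random vector in $\mathbb R^p$ with mean zero, $p\ge2$, and $a$ is a unit vector. A random vector is *nonzero* if it is not almost surely zero. The first definition is the one-dimensional case of Definition 1.1 in [12].

**Definition 1.1.** A random vector $Y$ is *self-consistent for $X$ on the line $\mathbb Ra$* if $Y=g(a'X)\,a$ for a Borel function $g$ and $E[X\mid Y]=Y$ almost surely.

**Definition 1.2.** The vector $Y=g(a'X)\,a$ is a *nearest-point approximation* if there is a closed set $K\subseteq\mathbb R$ such that, for every $w$, $g(w)$ is a point of $K$ closest to $w$.

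In this case $Y$ is a point of $Ka$ closest to $X$. Taking $K=\mathbb R$ gives the orthogonal projection onto the line. When $K$ is finite and $Y$ is self-consistent, the values of $Y$ are called *self-consistent points*. For $X$ with a density and finite second moments, *principal points* are the $k$-point sets minimizing the mean squared distance to $X$, and they are always self-consistent [2,3]. Restricting to lines through the origin loses nothing, since self-consistency gives $E[Y]=0$.

**Definition 1.3.** A random vector $Y$ with values on a line through the origin *determines a half-space* if, for one of the two unit vectors $a$ on that line and some $t\in\mathbb R$, the event
$$C=\{a'X>t\}$$
has $0<P(C)<1$ and belongs to $\sigma(Y)$ up to a null set.

Our subject is the main theorem of Tarpey and Loperfido [12, Theorem 3], which is stated for every nonzero $Y$ in Definition 1.1. **In that generality the theorem is false, so it cannot be proved at its stated strength.** We prove its conclusion, under weaker assumptions on $X$, whenever $Y$ determines a half-space. This covers every approximation to which the theorem is applied in [12].

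Section 2 recalls the original statement and related work. Section 3 gives the short proof and the counterexample. Section 4 identifies the distributions for which the original statement is true. Section 5 compares the arguments and notes the limitations.

## 2. Prior results

For elliptical distributions, Flury [2] located two principal points on the first principal component axis. Tarpey, Li and Flury [11] showed that the span of any set of self-consistent points of such a distribution is generated by eigenvectors of the covariance matrix. Tarpey and Flury [10, Theorem 4.1] extended this to general self-consistent approximations when conditional expectations are linear. Principal points of location mixtures of spherical distributions were treated by Yamamoto and Shinozaki [13] for two points, and by Matsuura and Kurata [7] for any number.

Tarpey and Loperfido considered $X=V+Mu$. Here $M$ is a unit vector, $V$ is spherical, and $u$ is a non-degenerate centered random variable independent of $V$. They assumed finite second moments, a density for $V$, and marginal density generators with bounded continuous derivatives. Their Theorem 3 is the following assertion.

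> **(S)** If a nonzero $Y$ is self-consistent for $X$ on the line $\mathbb Ra$, then $a=\pm M$ or $a\perp M$.

Their argument shows that $a\ne\pm M$ forces $E[u\mid Y]=0$. They seek a contradiction from their Lemma 2, which says that $E[u\mid a'X]$ is non-degenerate when $a'M\neq0$. However, $\sigma(Y)$ can be smaller than $\sigma(a'X)$, and non-degeneracy can be lost in passing to it. The two $\sigma$-fields agree only when $Y$ is the orthogonal projection, so the gap affects self-consistent points too.

The first half of our proof is essentially their reduction. The second half replaces their Lemma 2 by the equality case of Chebyshev's covariance inequality for monotone functions (see [4]), which we verify directly.

The closest precedent we know for that step is due to Chaudhuri, Dasgupta and Vattani [1]. For finite mixtures of spherical normal distributions, they computed the centroid of a half-space bounded by a hyperplane through the origin, and showed that the resulting 2-means iteration turns toward the span of the component means. Qian, Zhang and Chen [8] proved a related angle-decreasing property for a variant of the EM algorithm on balanced mixtures of two spherical log-concave densities.

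## 3. Main results

We work with the model
$$X=V+U,\tag{1}$$
where $V$ and $U$ are independent integrable random vectors in $\mathbb R^p$ with mean zero. The vector $V$ is spherical, meaning that $QV$ has the law of $V$ for every orthogonal matrix $Q$. Let $L$ be the linear span of the support of $U$. In the setting of (S), $L=\mathbb RM$.

Sphericity enters through two standard facts.

**Lemma 1.** *In model (1), for every unit vector $a$:*

*(i) $E[V\,1_B(a'X)]\in\mathbb Ra$ for every Borel set $B\subseteq\mathbb R$;*

*(ii) the support of $a'V$ is an interval.*

**Proof.** (i) Replacing $V$ by $(2aa'-I)V$ changes neither the law of $(V,U)$ nor the value of $a'X$. The expectation is therefore fixed by $2aa'-I$, so it is a multiple of $a$.

(ii) The support of $V$ is a union of spheres centered at the origin. As $p\ge2$, the map $x\mapsto a'x$ sends each sphere onto an interval containing $0$. The support of $a'V$ is the closure of the union of these intervals. ∎

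We can now prove the corrected theorem.

**Theorem 2.** *Let $X$ satisfy (1). Let $Y$ take values in $\mathbb Ra$, satisfy $E[X\mid Y]=Y$, and determine a half-space. Then $a\in L$ or $a\perp L$. In particular, if $L=\mathbb RM$ for a unit vector $M$, then $a=\pm M$ or $a\perp M$.*

**Proof.** Suppose $a\notin L$. Changing the sign of $a$ if needed, let $C=\{a'X>t\}$ be the event in Definition 1.3. Since $E[X1_C]=E[Y1_C]$, Lemma 1(i) gives
$$E[U1_C]=E[Y1_C]-E[V1_C]\in L\cap\mathbb Ra=\{0\}.$$
Put $v=a'V$, $s=a'U$ and $F(x)=P(v+x>t)$. By independence and $E[s]=0$,
$$0=E[s1_C]=E[sF(s)]=E\big[s\,(F(s)-F(0))\big].\tag{2}$$
The last integrand is nonnegative because $F$ is nondecreasing. Hence $F(s)=F(0)$ almost surely, and taking expectations gives $F(0)=P(C)\in(0,1)$.

If $F(x)=F(0)$ for some $x\ne0$, then $v$ has no mass strictly between $t-x$ and $t$, but has positive mass on each side of this gap. That contradicts Lemma 1(ii). Therefore $s=0$ almost surely, which means $a\perp L$. ∎

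The following example satisfies all the assumptions of [12]. It shows that (S) is false, and that the half-space hypothesis cannot simply be removed from Theorem 2.

**Example.** Let $V=(V_1,V_2)'\sim N(0,I_2)$, and let $s$ be independent of $V$ with
$$P(s=-1)=\tfrac34,\qquad P(s=3)=\tfrac14 .$$
Then $E[s]=0$, and
$$X=(V_1+s,\;V_2+s)'=V+Mu,\qquad M=(1,1)'/\sqrt2,\quad u=\sqrt2\,s.$$
Take $a=(1,0)'$ and $D=\{-1<X_1<3\}$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

When $s=-1$ the event $D$ reads $0<V_1<4$, and when $s=3$ it reads $-4<V_1<0$. Both have probability $\beta=\Phi(4)-\frac12$, so $D$ is independent of $s$. It is also independent of $V_2$. Thus
$$E[s1_D]=E[V_21_D]=0,\qquad E[V_11_D]=\left(\tfrac34-\tfrac14\right)\big(\varphi(0)-\varphi(4)\big)=:\delta>0 .$$
It follows that $E[X1_D]=\delta a$ and $E[X1_{D^c}]=-\delta a$. Define
$$Y=\frac{\delta}{\beta}\,a\ \text{ on }D,\qquad Y=-\frac{\delta}{1-\beta}\,a\ \text{ on }D^c .$$
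Then $Y$ is a nonzero function of $a'X$, its support spans $\mathbb Ra$, and $E[X\mid Y]=Y$. Yet the angle between $a$ and $M$ is $45^\circ$. Here $Y$ is independent of $u$, so $E[u\mid Y]=0$. This is exactly the possibility overlooked in [12].

The example sends both tails of $a'X$ to one point and the middle to another. The usual approximations never do this.

**Corollary 3.** *Let $X$ satisfy (1), and let $Y=g(a'X)\,a$ be nonzero and self-consistent for $X$. If $g$ is nondecreasing, then $a\in L$ or $a\perp L$. This applies whenever such a $Y$ is a nearest-point approximation, and hence to self-consistent points on a line and to self-consistent orthogonal projections onto a line.*

**Proof.** The variable $a'Y$ is nonzero with mean zero, so $0<P(a'Y>0)<1$. Since $g$ is nondecreasing, the event $\{a'Y>0\}$ equals $\{a'X>t\}$ or $\{a'X\ge t\}$ for some real $t$. In the second case its complement is $\{(-a)'X>-t\}$. Either way $Y$ determines a half-space, and Theorem 2 applies.

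For a nearest-point approximation, add the inequalities
$$(w-g(w))^2\le(w-g(z))^2,\qquad (z-g(z))^2\le(z-g(w))^2 .$$
The result is $(w-z)(g(w)-g(z))\ge0$, so $g$ is nondecreasing. ∎

In [12], (S) is applied to principal points (Corollary 4 there, and through it Propositions 6 and 7) and to an orthogonal projection (Section 6 there). Corollary 3 can replace it in each place.

## 4. Multivariate normality

One might hope to rescue (S) by excluding a few distributions, for instance those with a discrete shift. The next result shows that every non-normal distribution in the model would have to be excluded. It is not needed for Theorem 2.

We use Lyapunov's convexity theorem [9, Theorem 5.5]: if $\mu$ is a non-atomic probability measure and $f$ is a $\mu$-integrable function with values in $\mathbb R^n$, then the set of integrals $\int_Bf\,d\mu$ over measurable sets $B$ is convex. The sufficiency part below is the linear regression argument of [10]. The passage from linear regression to normality by characteristic functions is a classical technique; see [6].

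**Proposition 4.** *Let $X=V+Mu$ satisfy (1), with $p\ge2$ and $\|M\|=1$. Suppose that $V$ has a density and covariance matrix $\sigma^2I$, and that $u$ has variance $\tau^2\in(0,\infty)$. Then (S) holds for $X$, for all $a$ and $Y$, if and only if $V$ and $u$ are both normal.*

**Proof.** Suppose both are normal, and let $\Sigma=\sigma^2I+\tau^2MM'$. Then
$$E[X\mid a'X]=\frac{a'X}{a'\Sigma a}\,\Sigma a .$$
If $Y$ is self-consistent on $\mathbb Ra$, conditioning further on $Y$ shows that $Y$ takes values in $\mathbb R\,\Sigma a$. If $Y$ is also nonzero, then $\Sigma a=\sigma^2a+\tau^2(a'M)M$ is a multiple of $a$. Hence $a=\pm M$ or $a'M=0$.

Conversely, suppose (S) holds. Fix $c\in(0,1)$ and a unit vector $a$ with $a'M=c$. Put $v=a'V$ and $w=a'X=v+cu$. For Borel sets $B$ define
$$\nu(B)=\big(E[u1_B(w)],\;E[w1_B(w)]\big).$$
The law of $w$ has a density, so Lyapunov's theorem with $f(x)=(E[u\mid w=x],\,x)$ shows that the range of $\nu$ is convex. The range is symmetric about the origin because $\nu(B^c)=-\nu(B)$.

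The range contains no point $(0,\delta)$ with $\delta\ne0$. Indeed, if $\nu(B)=(0,\delta)$, then Lemma 1(i) gives $E[X1_B(w)]=\delta a$, and so $E[X1_{B^c}(w)]=-\delta a$. Then $Y=E[X\mid 1_B(w)]$ is nonzero and self-consistent on $\mathbb Ra$, contrary to (S).

A symmetric convex subset of the plane containing two linearly independent points contains a neighborhood of the origin. The range of $\nu$ therefore lies on a line through the origin. Since $\nu((0,\infty))$ has positive second coordinate, there is a $\lambda$ with $E[u1_B(w)]=\lambda E[w1_B(w)]$ for all $B$. That is, $E[u\mid w]=\lambda w$.

Multiplying by $w$ and taking expectations gives $\lambda=c\tau^2/(\sigma^2+c^2\tau^2)$. Since $(\sigma^2+c^2\tau^2)(u-\lambda w)=\sigma^2u-c\tau^2v$, we obtain
$$E\big[(\sigma^2u-c\tau^2v)\,e^{izw}\big]=0,\qquad z\in\mathbb R .$$
Let $\chi$ and $\psi$ be the characteristic functions of $v$ and $u$. By independence,
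$$\sigma^2\chi(z)\,\psi'(cz)=c\,\tau^2\chi'(z)\,\psi(cz).\tag{3}$$
By sphericity $\chi$ does not depend on $a$, so (3) holds for all $c\in(0,1)$ with the same functions.

Divide (3) by $c$ and let $c\to0$. As $\psi'(0)=0$ and $\psi''(0)=-\tau^2$, this gives $\chi'(z)=-\sigma^2z\chi(z)$. Thus $\chi(z)=e^{-\sigma^2z^2/2}$, and $V$ is normal. Substituting in (3) gives $\psi'(x)=-\tau^2x\psi(x)$ for all $x$, so $u$ is normal. ∎

In particular, (S) fails for the centered skew-normal model, in which $V$ is normal and $u$ is a centered half-normal variable. Requiring $u$ to have a density therefore does not repair the statement.

## 5. Discussion

The argument in [12] writes a conditional expectation as a ratio of integrals, uses monotonicity of a marginal density generator, and differentiates under the integral sign. The proof of Theorem 2 tests self-consistency on a single half-space and then reads off the sign of the integrand in (2). This removes the assumptions on densities, smoothness and second moments, as well as the restriction to one-dimensional shifts. It also closes the gap for self-consistent points.

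The cost is a hypothesis on $Y$. By Proposition 4, some such hypothesis is needed for every non-normal distribution in the original model. Ours is sufficient, and we do not claim that it is necessary for an individual $Y$. Like (S), our results concern approximations supported on a line, and they make no assertion about supports of higher dimension.
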